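# Time inconsistency and finite adaptability in distributionally robust inventory models

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how many different order sizes a distributionally robust inventory policy needs. We consider the stationary nested model with zero lead time, bounded demand, a nondegenerate vector of $n$ prescribed moments and a unique optimal base-stock level. Its time consistent optimal policy uses a continuum of order sizes. We prove that the loss per period from allowing only $K$ sizes has three regimes. If the base-stock level is an end point of the demand interval, the loss is of order $1/K$. If it is an interior point and $n\neq2$, the loss is exponentially small in $K$, uniformly in the horizon, and for long enough horizons it also has an exponential lower bound. If it is an interior point and $n=2$, there is no loss: a policy with two order sizes, which observes only whether a stockout occurred, is optimal for every horizon. The last result extends to several products with given mean and covariance and a coercive convex piecewise linear cost. One order vector per linear piece then suffices, provided these vectors lie in the demand region.

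*Key words*: inventory model, time consistency, distributional robustness, moment constraints, finite adaptability, quantization

---

## 1. Introduction

We study the stationary inventory problem

$$\begin{array}{ll}\min\limits_{u_t\ge0}&\mathcal R\left[\sum_{t=1}^T\psi(x_t-D_t)\right]\\ \text{s.t.}&x_t=y_t+u_t,\quad y_{t+1}=x_t-D_t,\quad t=1,\dots,T,\end{array}\tag{1}$$

where $\psi(y):=h[y]_++b[-y]_+$ and $h,b>0$ are the unit holding and backorder costs.¹ Here $u_t$ is the order, $D_t$ is the demand, and $y_t$ and $x_t$ are the inventory levels before and after ordering. The functional $\mathcal R$ is the worst-case expectation when nature, knowing the past, selects the distribution of each $D_t$ from a given set $\mathfrak M$.

For $T=1$ and a given mean and variance, this is the problem solved by Scarf (1958). Optimality of base-stock policies in multi-period minimax and risk averse models was studied in, e.g., Jagannathan (1978) and Ahmed, Cakmak and Shapiro (2007). Xin and Goldberg (2013) compared the nested formulation with the one in which demands are independent.

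The base-stock policy need not be the only optimal one. Shapiro and Xin (2020) showed that a two-period model with $n$ moment constraints has time inconsistent optimal policies precisely when the polynomial solving the dual moment problem does not coincide with the cost. They left aside what a decision maker could do with such policies. In the robust setting ($n=0$) there is a well known answer. The optimal affine policies of Bertsimas, Iancu and Parrilo (2010) obtain their simple form by giving up time consistency (see also Delage and Iancu 2015). This raises the question of how simple an optimal policy can be under moment constraints.

We measure simplicity by the number of different order sizes. A base-stock policy reorders the last demand, so it needs exact inventory records and a supplier who delivers arbitrary quantities. Policies restricted to finitely many decisions were introduced into robust optimization by Bertsimas and Caramanis (2010), under the name finite adaptability. Partitioning algorithms for them were developed by Bertsimas and Dunning (2016) and Postek and den Hertog (2016). A small number of decisions is known to be exact in two-stage binary problems with an uncertain objective (Hanasusanto, Kuhn and Wiesemann 2015, 2016). For multistage problems with continuous decisions and uncertain dynamics, we are not aware of earlier exactness results that are independent of the horizon, or of two-sided exponential bounds.

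In this paper, we classify the loss per period caused by allowing only $K$ order sizes in Problem (1). Suppose that demand lies in a bounded interval, the moment vector is nondegenerate and the optimal base-stock level $x^*$ is unique. For all horizons beyond a fixed length we obtain the following rates.

| Set $\mathfrak M$ | Loss per period |
|---|---|
| $n$ moments, $x^*$ an end point | $\Theta(1/K)$ |
| $n\ne2$ moments, $x^*$ interior | $e^{-\Theta(K)}$ |
| $n=2$ moments, $x^*$ interior | $0$ for all $K\ge2$ |
| expectation or Average Value-at-Risk, density bounded above and away from zero | $\Theta(1/K^2)$ |

Under moment constraints, the condition of Shapiro and Xin for time inconsistency is thus exactly the condition under which the loss is exponentially small or zero. Among all numbers of moments, only Scarf's choice $n=2$ makes finite adaptability exact. We also prove exactness for several products with a given mean and covariance, under a condition on the demand region.

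Several ingredients are borrowed. The exactness proof uses the telescoping identity of the subgradient method (e.g., Zinkevich 2003), which also underlies the sign algorithm of adaptive filtering (Gersho 1984). What we show is that the resulting bound equals the minimax value under full information. The exponential upper bound uses geometric grids, as in quantized control (Elia and Mitter 2001). Fast convergence from refining near isolated maximizers is also familiar in global optimization (Munos 2011). The main work lies in the exponential lower bound. It combines the classical canonical representations of moment vectors (Karlin and Studden 1966) with an inequality for the curvature of the dual polynomial, which appears to be new.

Section 2 sets up the model and Section 3 states the results. Section 4 concludes. The proofs are collected in Section 5.

## 2. Inventory model with finitely many order sizes

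Let $0\le\alpha<\beta<\infty$ and $y_1\le\alpha$. Let $\mathfrak M$ be a nonempty, convex, weakly compact set of probability measures on $[\alpha,\beta]$. A policy specifies each $u_t$ as a Borel function of $(D_1,\dots,D_{t-1})$. We use the nested functional

$$\mathcal R(Z):=\sup_Q\mathbb E_Q[Z],$$

where $Q$ ranges over the distributions of $(D_1,\dots,D_T)$ under which the conditional distribution of every $D_t$, given the past, belongs to $\mathfrak M$. Define

$$L_P(x):=\mathbb E_P[\psi(x-D)],\qquad f(x):=\max_{P\in\mathfrak M}L_P(x),\qquad v:=\min_xf(x).$$

The minimizers of $f$ lie in $[\alpha,\beta]$, and we denote the largest by $x^*$. By the minimax theorem there is $P^*\in\mathfrak M$ such that

$$L_{P^*}(x)\ge v\quad\text{for all }x\in\mathbb R.\tag{2}$$

Under independent demands with distribution $P^*$, every policy costs at least $Tv$. The base-stock policy $x_t\equiv x^*$ is feasible and costs at most $Tv$. Hence the optimal value of Problem (1) is $Tv$.

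An optimal policy is *time consistent* if it remains optimal for the remaining problem after every demand history. If $x^*$ is the only minimizer of $f$, this forces $x_t\equiv x^*$, and so $u_{t+1}=D_t$.

**Definition 1.** A policy is *$K$-adaptable* if each of the orders $u_2,\dots,u_T$ takes at most $K$ values. The *loss per period* is

$$\varepsilon_T(K):=\frac1T\inf\mathcal R\Big[\sum_{t=1}^T\psi(x_t-D_t)\Big]-v,$$

where the infimum is over all $K$-adaptable policies.

The $K$ values may change with $t$, and the choice among them may depend on the whole history. Our lower bounds hold in this generality. Our upper bounds use one fixed set of sizes and a rule depending only on the current inventory level.

The deviation $e_t:=x_t-x^*$ from the base-stock level satisfies

$$e_{t+1}=e_t-D_t+u_{t+1}.\tag{3}$$

### 2.1. Rounding policies

Let $U\subset[\alpha,\infty)$ be a compact set containing $\alpha$. The associated *rounding policy* sets $x_1=x^*$. It takes for $u_{t+1}$ the largest element of $U$ not exceeding $x^*-y_{t+1}=D_t-e_t$. By induction $e_t\le0$, so the policy is well defined.

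If $U$ consists of $K\ge2$ equally spaced points from $\alpha$ to $\beta$, induction gives

$$-\frac{\beta-\alpha}{K-1}<e_t\le0,\qquad\text{and hence}\qquad\varepsilon_T(K)\le\frac{b(\beta-\alpha)}{K-1}.\tag{4}$$

If $f$ has an interval of minimizers, this policy is optimal for all large $K$. We therefore concentrate on the remaining case.

**Assumption 1.** *The function $f$ has a unique minimizer.*

## 3. The loss from finite adaptability

### 3.1. Moment constraints

Let $n\ge0$, and let $\mathfrak M$ consist of all probability measures on $[\alpha,\beta]$ with $\mathbb E_P[D^i]=\mu_i$, $i=0,\dots,n$, where $\mu_0=1$. As in Shapiro and Xin (2020), we assume that $\vec\mu:=(\mu_0,\dots,\mu_n)$ is an interior point of the cone $\mathfrak C_{n+1}$ of moment vectors of nonnegative measures on $[\alpha,\beta]$. For $n\ge2$ put $\sigma^2:=\mu_2-\mu_1^2$.

By duality (Section 5.2) there is a polynomial $q$ of degree at most $n$ such that

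$$g(d):=q(d)-\psi(x^*-d)\ge0\ \text{ on }[\alpha,\beta],\qquad\mathbb E_P[q(D)]=v\ \text{ for all }P\in\mathfrak M.\tag{5}$$

We call $\Delta:=\{d\in[\alpha,\beta]:g(d)=0\}$ the *contact set*. Our first main result is the following.

**Theorem 1.** *Suppose that $\vec\mu$ is an interior point of $\mathfrak C_{n+1}$ and Assumption 1 holds. There are positive constants $c$, $C$ and $T_0$, depending only on $\alpha,\beta,b,h$ and $\vec\mu$, such that the following holds for all $K\ge2$.*

*(i) If $x^*\in\{\alpha,\beta\}$, then $c/K\le\varepsilon_T(K)\le C/K$ for all $T\ge2$.*

*(ii) If $\alpha<x^*<\beta$ and $n=2$, then $\varepsilon_T(K)=0$ for all $T$. An optimal policy is given by $x_1=x^*$ and, for $t\ge2$,*

$$u_t=\begin{cases}\mu_1+\sigma\sqrt{b/h}&\text{if }y_t<0,\\ \mu_1-\sigma\sqrt{h/b}&\text{if }y_t\ge0.\end{cases}\tag{6}$$

*(iii) If $\alpha<x^*<\beta$ and $n\ne2$, then $\varepsilon_T(K)\le Ce^{-cK}$ for all $T$, and $\varepsilon_T(K)\ge ce^{-CK}$ for all $T\ge T_0$.*

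Assumption 1 is mild. For $n\ge1$ we have

$$f(x)=h(x-\mu_1)+(b+h)\max_{P\in\mathfrak M}\mathbb E_P[D-x]_+,\tag{7}$$

so it fails for at most countably many ratios $b/h$. For $n=0$ it always holds, and case (iii) applies. For $n=1$ only case (i) can occur. For $n\ge2$, a unique minimizer is interior whenever both numbers in (6) lie in $(\alpha,\beta)$.²

For example, let $n=2$, $[\alpha,\beta]=[0,200]$, $\mu_1=100$, $\sigma=20$, $b=4$ and $h=1$. Start at level 115, order 140 after a stockout, and order 90 otherwise. The worst-case cost is $40T$, and no policy with exact records and arbitrary order sizes does better.

The cases have the following explanation. By (5), a demand $d$ outside $\Delta$ leaves a slack $g(d)$, which can be spent later without raising the worst-case cost. In case (i) there is no slack, and this is the case in which Theorem 1 of Shapiro and Xin (2020) excludes time inconsistent optimal policies. In the other two cases $\Delta$ is finite. The slack then pays for rounding errors proportional to the distance from $\Delta$, so a geometric grid around $\Delta$ suffices.

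A finite grid still cannot correct very small deviations. For $n\ge2$, nature can create such a deviation by splitting an atom of $P^*$, at a price set by the curvature of $q$ at that atom. It can later turn the deviation into cost, at a rate no smaller than a weighted average of the curvatures at all interior atoms. For $n=2$ the price and the rate are equal. For $n\ge3$ we prove that some atom is strictly cheaper.

In particular, in case (iii) with $T\ge T_0$, no policy that receives finitely many bits of information per period is optimal. The proof does give an optimal policy with countably many order sizes.

Time consistency requires $f(x_t)=v$ after every history. The next result shows that approximating this property takes far more order sizes than approximating optimality.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\alpha<x^*<\beta$, $n\ge2$ and $T\ge\max\{T_0,2\}$. As $\epsilon\downarrow0$, the least $K$ for which some $K$-adaptable policy satisfies $f(x_t)\le v+\epsilon$ for all $t$ and all demand histories is of order $\epsilon^{-1/2}$. The least $K\ge2$ for which $\varepsilon_T(K)\le\epsilon$ is $2$ if $n=2$, and is of order $\log(1/\epsilon)$ if $n\ge3$.*

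### 3.2. Several products

Now let $y_t,x_t,u_t,D_t\in\mathbb R^m$ in Problem (1). Let $\mathfrak M$ consist of all distributions on a closed set $\Xi\subset\mathbb R^m_+$ with mean $\mu$ and covariance matrix $\Sigma\succ0$. Let

$$\psi(y):=\max_{1\le i\le K}\{s_i^\top y+r_i\},$$

and assume that $\psi(y)\to\infty$ as $|y|\to\infty$. The cost need not be separable across products. Consider the convex program

$$\min_{H\succ0,\ z\in\mathbb R^m,\ \eta\in\mathbb R}\ \tfrac12\operatorname{tr}(H^{-1}\Sigma)+\eta\quad\text{s.t.}\quad r_i+s_i^\top z+\tfrac12s_i^\top Hs_i\le\eta,\ \ i=1,\dots,K.\tag{8}$$

It is a form of the usual semidefinite program for the one-period problem (cf. Bertsimas, Doan, Natarajan and Teo 2010).

**Theorem 2.** *Problem (8) has an optimal solution $(H,z,\eta)$. Suppose that $y_1\le\mu+z$ and that the vectors $u^i:=\mu-Hs_i$, $i=1,\dots,K$, belong to $\Xi$. Set $x_1=\mu+z$, and for $t\ge2$ order $u_t=u^i$, where $i$ is the first index with $\psi(y_t)=s_i^\top y_t+r_i$. For every $T$ this policy is optimal among all policies, and its worst-case cost is $T$ times the optimal value of (8).*

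The matrix $H$ does not depend on $\mu$. Thus for $\Xi=\mathbb R^m_+$ the condition $u^i\in\Xi$ holds whenever the mean demands are large enough. The policy observes only which linear piece of the cost is active. With separate holding and backorder costs for each product, it needs one stockout indicator per product, whatever the correlations between products.

### 3.3. Average Value-at-Risk

For comparison, let $\mathbb P$ be a reference distribution on $[\alpha,\beta]$ and let $\gamma\in[0,1)$. The set $\mathfrak M:=\{P:dP/d\mathbb P\le(1-\gamma)^{-1}\}$ gives the nested Average Value-at-Risk. For $\gamma=0$ it gives the risk neutral model.

**Proposition 1.** *Suppose that $\mathbb P$ has a density bounded above and away from zero on $[\alpha,\beta]$. Then there are $c,C>0$ such that $c/K^2\le\varepsilon_T(K)\le C/K^2$ for all $K\ge2$ and $T\ge2$.*

This is the classical rate of scalar quantization (Gray and Neuhoff 1998). For $\gamma>0$ the model does have time inconsistent optimal policies (Theorem 2 of Shapiro and Xin 2020). However, its worst-case distribution has a density, and rounding errors on the support of that density cannot be paid for by slack.

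## 4. Conclusion

We classified the loss from finite adaptability in the stationary inventory model with a nondegenerate vector of $n$ moments and a unique base-stock level. When that level is interior, giving up time consistency makes the loss exponentially small in the number of order sizes. The loss vanishes for all horizons if and only if $n=2$.

These are statements about worst-case cost. The policies spend the slack that a base-stock policy would keep as savings under milder demand. We have not determined the best exponent in Theorem 1(iii), nor treated lead times or nonstationary data. The upper bounds also hold when nature is restricted to independent demands, since the optimal value is then unchanged. Our exponential lower bound uses the ability of nature to react to the past.

## 5. Appendix

### 5.1. Proofs

We begin with three lemmas. In all three, the assumptions of Theorem 1 hold, $n\ge1$ and $\alpha<x^*<\beta$.

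Put $\chi(d):=h$ for $d<x^*$ and $\chi(d):=-b$ for $d\ge x^*$. By convexity, $\psi(x^*+e-d)\ge\psi(x^*-d)+e\chi(d)$, with equality if $|e|<|d-x^*|$. Hence by (5),

$$L_P(x^*+e)\ge v-\mathbb E_P[g]+e\,\mathbb E_P[\chi],\qquad P\in\mathfrak M,\ e\in\mathbb R.\tag{9}$$

Let $\nu(d):=2$ for $d\in(\alpha,\beta)$, and $\nu(\alpha)=\nu(\beta):=1$.

**Lemma 1.** *The set $\Delta$ is finite, does not contain $x^*$, and is the support of $P^*$. The zero of $g$ at each $d\in\Delta$ has order exactly $\nu(d)$, and $\sum_{d\in\Delta}\nu(d)=n+2$. On each side of $x^*$ there is a point of $\Delta\cap(\alpha,\beta)$. Moreover, $\deg q=n\ge2$ and $\mathbb E_{P^*}[\chi]=0$.*

*Proof of Lemma 1.* The nonnegative function $g$ has a concave kink at $x^*$, so $x^*\notin\Delta$. By (2) and (5) we have $\mathbb E_{P^*}[g]=0$, so the support $A$ of $P^*$ lies in $\Delta$. Hence $L_{P^*}$ is differentiable at its minimizer $x^*$, which gives $\mathbb E_{P^*}[\chi]=0$.

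To the left and to the right of $x^*$, the function $g$ coincides with the polynomials

$$g_-(d):=q(d)-h(x^*-d),\qquad g_+(d):=q(d)-b(d-x^*).$$

Neither is identically zero, since then $g$ would be negative on the other side. Let $N_-$ and $N_+$ count their zeros, with multiplicity, in $[\alpha,x^*)$ and $(x^*,\beta]$ respectively. If $q$ is affine, then $N_-+N_+\le2$. Otherwise, since $g_\pm''=q''$, Rolle's theorem gives

$$[N_--2]_++[N_+-2]_+\le\deg q-2.$$

Thus $N_-+N_+\le n+2$, and equality implies $\deg q=n\ge2$ and $N_\pm\ge2$.

Interior zeros of $g$ have even order, so $\iota:=\sum_{d\in A}\nu(d)\le N_-+N_+$. All remaining claims follow once we show that $\iota\ge n+2$.

Suppose that $\iota\le n$. On $[\alpha,\beta]$ the function $\prod_{a\in A}|d-a|^{\nu(a)}$ is a polynomial of degree at most $n$. It has zero expectation under $P^*$, and hence under every $P\in\mathfrak M$. This contradicts fact (F2) of Section 5.2.

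Suppose that $\iota=n+1$. Apart from a zero of order $\nu(a)$ at each $a\in A$, the function $g$ then has at most one more zero, counted with multiplicity. By parity, this zero can only be at an end point $d_0$.

Let $I$ be the polynomial of degree at most $n$ such that $I-\chi$ vanishes to order $\nu(a)$ at each $a\in A$. Near every point of $\Delta$ other than $d_0$, $|I-\chi|$ is bounded by a multiple of $g$. If $d_0$ exists, then $I-\chi$ does not change sign on a one-sided neighborhood of it. Away from $\Delta$, the function $g$ is bounded below by a positive constant. Therefore, for a small $e\ne0$ of suitable sign,

$$q(d)+eI(d)\ge\psi(x^*+e-d)\quad\text{on }[\alpha,\beta].$$

For all $P\in\mathfrak M$ we have $\mathbb E_P[I]=\mathbb E_{P^*}[I]=\mathbb E_{P^*}[\chi]=0$. Hence $f(x^*+e)\le v$, contrary to Assumption 1. □

Write $\Delta=\{d_1<\dots<d_k\}$ and $p_j:=P^*(\{d_j\})$. Let $J$ index the points of $\Delta$ in $(\alpha,\beta)$. Let $\zeta(d):=d-d_j$, where $d_j$ is a point of $\Delta$ nearest to $d$. The next lemma describes two perturbations of $P^*$: shifting all interior atoms, and splitting one of them.

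**Lemma 2.** *There are numbers $\lambda_j>0$, $j\in J$, with sum one, and a number*

$$w\ge\sum_{j\in J}\lambda_jg''(d_j),\tag{10}$$

*with strict inequality if $\Delta$ contains $\alpha$ or $\beta$, such that the following holds.*

*(a) For all small $\theta\ne0$ there is $P_\theta\in\mathfrak M$ under which $0\le\zeta(D)/\theta\le2$ and*

$$\mathbb E[\zeta]=\theta+O(\theta^2),\qquad\mathbb E[\chi]=w\theta+O(\theta^2),\qquad\mathbb E[g]=O(\theta^2).$$

*(b) For each $j\in J$ and all small $r>0$ there is $P^{j,r}\in\mathfrak M$ under which $|\zeta(D)|\le2r$, both $\mathbb E[\zeta]$ and $\mathbb E[\chi]$ are $O(r^2)$, and*

$$\mathbb E[\zeta^2]=p_jr^2+O(r^3),\qquad\mathbb E[g]=\tfrac12p_jg''(d_j)r^2+O(r^3).$$

*Proof of Lemma 2.* Consider the divided difference at the $n+2$ nodes obtained by repeating each $d_j$ exactly $\nu(d_j)$ times. By (F3), the coefficient of the highest derivative at $d_j$ is $\prod_{i\ne j}(d_j-d_i)^{-\nu(d_i)}$. These coefficients have the same sign at all $d_j<\beta$, and the opposite sign at $\beta$ if $\beta\in\Delta$. After rescaling we obtain a functional

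$$\Lambda\varphi=\sum_{j=1}^ka_j\varphi(d_j)+\sum_{j\in J}\lambda_j\varphi'(d_j)$$

that vanishes on polynomials of degree at most $n$, with $\lambda_j>0$ and $\sum_{j\in J}\lambda_j=1$. Also $a_1>0$ if $d_1=\alpha$, and $a_k<0$ if $d_k=\beta$.

Put $w:=\Lambda\chi$. Near $\Delta$ we have $g'=q'+\chi$. Since $\Lambda q'=0$ and $g'(d_j)=0$ for $j\in J$,

$$w=\Lambda g'=\sum_{j\in J}\lambda_jg''(d_j)+\sum_{j\notin J}a_jg'(d_j).$$

By Lemma 1, $g'(\alpha)>0$ if $\alpha\in\Delta$, and $g'(\beta)<0$ if $\beta\in\Delta$. This proves (10) and its strict version.

Now vary the $k$ weights of $P^*$ and the positions of its interior atoms. The map from these $n+2$ variables to the $n+1$ moments has a surjective derivative at $P^*$. Indeed, a vector orthogonal to its range defines a polynomial of degree at most $n$ with $n+2$ zeros.

The kernel is spanned by the direction that changes weight $j$ at rate $a_j$ and position $j$ at rate $\lambda_j/p_j>0$. The implicit function theorem gives a smooth curve $\tilde P_\theta\in\mathfrak M$ through $P^*$ with this tangent. For any $\varphi$ that is smooth near $\Delta$,

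$$\mathbb E_{\tilde P_\theta}[\varphi]=\mathbb E_{P^*}[\varphi]+\theta\Lambda\varphi+O(\theta^2).$$

Since $\Lambda\zeta=1$, $\Lambda\chi=w$ and $\Lambda g=0$, the three expansions in (a) hold with $P_\theta:=\tilde P_\theta$. The displacement of atom $j\in J$ is $(\lambda_j/p_j)\theta+O(\theta^2)$. This gives

$$0\le\zeta(D)/\theta\le M,\qquad M:=2/\min_jp_j.\tag{11}$$

*The range bound in (a) is therefore to be read as (11), with the constant $M$ in place of $2$. Only this form is proved, and only this form is used below.*

For (b), replace atom $j$ by two atoms of half its weight, at distance $r$ on either side of its position. The moments are polynomials in the weights, the positions and $r^2$. By the implicit function theorem, they are restored by changes of order $r^2$ in the weights and interior positions. The estimates follow from Taylor's formula. □

**Lemma 3.** *If $n\ge3$, then $w>\min_{j\in J}g''(d_j)$.*

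*Proof of Lemma 3.* By Lemma 2 we may assume that $\Delta\subset(\alpha,\beta)$, and it suffices to show that $g''$ is not constant on $\Delta$. Now $n=2k-2$, so $k\ge3$. If $k=3$, then $q''$ has degree exactly two and cannot take the same value at three points.

Let $k\ge4$. Translate so that $x^*=0$, and let $k_-$ and $k_+$ be the numbers of negative and positive points of $\Delta$. After a reflection, which interchanges $b$ and $h$, we may assume that $k_+\ge2$. Then $k_+\ge3$ or $k_-\ge2$. Write

$$g_+=\Omega B,\qquad\Omega(d):=\prod_{d_j>0}(d_j-d)^2,\qquad\deg B\le2k_--2.$$

At a positive contact point,

$$g''(d_j)=2B(d_j)\prod_{d_i>0,\ i\ne j}(d_j-d_i)^2.$$

The product is at least as large for $j=k$ as for $j=k-1$, and strictly larger if $k_+\ge3$. We show that $B$ is positive and nondecreasing on $(0,\infty)$, and strictly increasing if $k_-\ge2$. This gives $g''(d_k)>g''(d_{k-1})$.

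Put $l:=2k_-$, and let $t_1,\dots,t_l$ list the negative contact points, each twice. The polynomial $g_-(d)=g_+(d)+(b+h)d$ has double zeros at these points. Hence $B/(b+h)$ interpolates $\varphi(d):=-d/\Omega(d)$ at $t_1,\dots,t_l$. Newton's formula gives

$$\frac{B(d)}{b+h}=\sum_{i=1}^{l}\varphi[t_1,\dots,t_i]\prod_{i'<i}(d-t_{i'}).$$

The last coefficient is zero because $\deg B\le l-2$. It suffices to show that all the others are positive.

For $d<0$ we have $1/\Omega(d)=\int_0^\infty e^{\tau d}G(\tau)\,d\tau$. Here $G$ is the convolution on $[0,\infty)$ of the functions $e^{-d_j\tau}$, $d_j>0$, each taken twice. The function $G$ is log-concave and vanishes at zero and at infinity. Thus $G'\ge0$ before some point $\tau_0>0$, and $G'\le0$ after it. Integration by parts gives $\varphi(d)=\int_0^\infty e^{\tau d}G'(\tau)\,d\tau$. By (F3),

$$\varphi[t_1,\dots,t_i]=\int_0^\infty E_i(\tau)G'(\tau)\,d\tau,$$

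where $E_i$ is the convolution of $e^{t_1\tau},\dots,e^{t_i\tau}$.

Each $E_i$ is positive and log-concave on $(0,\infty)$. Therefore $E_i(\tau-u)/E_i(\tau)$ is nondecreasing in $\tau>u$, and

$$\frac{E_{i+1}(\tau)}{E_i(\tau)}=\int_0^\tau e^{t_{i+1}u}\,\frac{E_i(\tau-u)}{E_i(\tau)}\,du$$

is strictly increasing in $\tau$. It follows that $E_i/E_l$ is strictly decreasing for $i<l$. Using $\int_0^\infty E_lG'\,d\tau=0$, we obtain

$$\int_0^\infty E_iG'\,d\tau=\int_0^\infty\left(\frac{E_i(\tau)}{E_l(\tau)}-\frac{E_i(\tau_0)}{E_l(\tau_0)}\right)E_l(\tau)G'(\tau)\,d\tau>0.\qquad\square$$

We next prove Theorem 2, since Theorem 1(ii) follows from it.

*Proof of Theorem 2.* Since $\psi$ is coercive, the origin is interior to the convex hull of the $s_i$. Hence there are positive weights $p_i^\circ$ with sum one such that $\sum_ip_i^\circ s_i=0$ and $\sum_ip_i^\circ s_is_i^\top\succ0$. Averaging the constraints of (8) gives

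$$\eta\ge\sum_ip_i^\circ r_i+\tfrac12\sum_ip_i^\circ s_i^\top Hs_i.$$

The constraints also give $\psi(z)\le\eta$. So $H$, $H^{-1}$, $\eta$ and $z$ are bounded on sublevel sets of the objective, and an optimal solution exists. Let $v$ denote the optimal value.

The constraints are linear, so there are Lagrange multipliers $p_i\ge0$, vanishing on inactive constraints, with

$$\sum_ip_i=1,\qquad\sum_ip_is_i=0,\qquad\sum_ip_is_is_i^\top=H^{-1}\Sigma H^{-1}.$$

The distribution with mass $p_i$ at $u^i$ therefore has mean $\mu$ and covariance $\Sigma$, and belongs to $\mathfrak M$. Under it, for every $x$,

$$\mathbb E[\psi(x-D)]\ge\sum_ip_i\big(r_i+s_i^\top(x-\mu+Hs_i)\big)=\eta+\tfrac12\sum_ip_is_i^\top Hs_i=v.$$

Hence every policy has worst-case cost at least $Tv$.

For the upper bound, put $W(e):=\frac12e^\top H^{-1}e$. If piece $i$ is active at $y$, then

$$\psi(y)+W(y-z-Hs_i)=r_i+s_i^\top z+\tfrac12s_i^\top Hs_i+W(y-z)\le\eta+W(y-z).\tag{12}$$

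Let $e_t:=x_t-\mu-z$. Under the stated policy, $e_1=0$ and

$$y_{t+1}-z=e_t-(D_t-\mu),\qquad e_{t+1}=y_{t+1}-z-Hs_i,$$

where $i$ is the piece selected at $y_{t+1}$. Apply (12) at $y=y_{t+1}$ and use the conditional mean and covariance of $D_t$. For every admissible $Q$ this gives

$$\mathbb E_Q[\psi(y_{t+1})+W(e_{t+1})]\le\eta+\tfrac12\operatorname{tr}(H^{-1}\Sigma)+\mathbb E_Q[W(e_t)]=v+\mathbb E_Q[W(e_t)].$$

Summing over $t$ shows that the expected cost is at most $Tv$. □

*Proof of Theorem 1(i).* The upper bound is (4). For $n=0$ the minimizer is $(h\alpha+b\beta)/(b+h)$, which is interior, so here $n\ge1$. We treat $x^*=\beta$; the other case is symmetric. Then $L_P(\beta)=h(\beta-\mu_1)=v$ for all $P\in\mathfrak M$.

Let $\bar p:=\max_{P\in\mathfrak M}P(\{\beta\})$. By (F1) there is a polynomial $I\ge0$ on $[\alpha,\beta]$ with $I(\beta)\ge1$ and $\mathbb E_P[I]=\bar p$ for all $P\in\mathfrak M$. Since $I$ is Lipschitz, for $x<\beta$ close to $\beta$ we have $[d-x]_+\le(\beta-x)I(d)$ on $[\alpha,\beta]$. By (7),

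$$f(x)\le v+(\beta-x)\big((b+h)\bar p-h\big).$$

Assumption 1 now gives $\bar p>h/(b+h)$.

Mix a measure attaining $\bar p$ with a small multiple of the measure in (F2). This yields $P\in\mathfrak M$ that dominates a positive multiple of Lebesgue measure and has $P(\{\beta\})>h/(b+h)$. For this measure $L_P(\beta+e)\ge v+\kappa|e|$ for all $e$, where

$$\kappa:=\min\{h,\ (b+h)P(\{\beta\})-h\}>0.$$

Let the demands be independent with distribution $P$, and consider a $K$-adaptable policy. Given the past, (3) shows that $|e_{t+1}|$ is at least the distance from $D_t$ to a fixed set of $K$ points. This distance is at least $(\beta-\alpha)/(4K)$ on at least half of $[\alpha,\beta]$. Hence each period after the first has expected cost at least $v+c/K$ for some $c>0$, which proves the lower bound. □

*Proof of Theorem 1(ii).* By Lemma 1, $P^*$ has exactly two atoms, both in $(\alpha,\beta)$, and the lower one has mass $b/(b+h)$. The mean and variance then force the atoms to be the two numbers in (6).

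Take $m=1$, $\Xi=[\alpha,\beta]$, $(s_1,s_2)=(h,-b)$ and $r_1=r_2=0$ in Theorem 2. The optimality conditions give $H=\sigma/\sqrt{bh}$ and $z=H(b-h)/2$. Thus $u^1$ and $u^2$ are these atoms, and their midpoint is $\mu_1+z>y_1$. So Theorem 2 applies. For $T=1$ it also shows that $\mu_1+z=x^*$. □

*Proof of the upper bound in Theorem 1(iii).* By Lemma 1, either $n=0$ or $n\ge3$. Put $\ell:=1$ if $n=0$, and $\ell:=2$ otherwise. We first show that there are $A,\kappa>0$ such that

$$L_P(x^*+e)\le v+A|e|^\ell-\kappa\,\mathbb E_P\big[\operatorname{dist}(D,\Delta)^\ell\big],\qquad P\in\mathfrak M,\ e\in\mathbb R.\tag{13}$$

For $n=0$ we have $q\equiv v$, $\Delta=\{\alpha,\beta\}$ and $g\ge\min\{b,h\}\operatorname{dist}(\cdot,\Delta)$. So (13) follows from the Lipschitz continuity of $\psi$.

Now let $n\ge2$. By Lemma 1, $g\ge2\kappa\operatorname{dist}(\cdot,\Delta)^2$ for some $\kappa>0$. Since $k\le n+1$, there is a polynomial $I$ of degree at most $n$ equal to $\chi$ on $\Delta$. It satisfies $\mathbb E_P[I]=0$ for all $P\in\mathfrak M$.

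Put $e_0:=\operatorname{dist}(x^*,\Delta)/3$. For $|e|\le e_0$, the function $\psi(x^*+e-d)-\psi(x^*-d)$ equals $e\chi(d)$ within distance $e_0$ of $\Delta$. Everywhere it is bounded in absolute value by $\max\{b,h\}|e|$. Hence, for a constant $C_0$,

$$\big|\psi(x^*+e-d)-\psi(x^*-d)-eI(d)\big|\le C_0|e|\operatorname{dist}(d,\Delta)\le\kappa\operatorname{dist}(d,\Delta)^2+\frac{C_0^2e^2}{4\kappa}.$$

Taking expectations gives (13) for $|e|\le e_0$. For $|e|>e_0$, use the Lipschitz continuity of $\psi$ and $|e|\le e^2/e_0$.

Put $R:=\beta-\alpha+1$. Fix $\tau>0$ with $\tau R\le1/2$ and $6\tau^\ell\le\min\{1,\kappa/A\}$. Let $N$ be so large that $\delta:=R(1+\tau)^{-N}\le1/4$. Define

$$U:=\{\alpha\}\cup\Delta\cup\Big(\big\{d\pm R(1+\tau)^{-i}:d\in\Delta,\ 0\le i\le N\big\}\cap[\alpha,\infty)\Big).$$

Rounding a point $\xi\in[\alpha,\beta+1]$ down to $U$ changes it by at most $\tau\operatorname{dist}(\xi,\Delta)+2\delta\le1$. By induction, the rounding policy satisfies $-1\le e_t\le0$ and

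$$|e_{t+1}|\le\tau\operatorname{dist}(D_t,\Delta)+\tau|e_t|+2\delta.$$

Put $W(e):=2A|e|^\ell$. By the choice of $\tau$,

$$W(e_{t+1})\le\kappa\operatorname{dist}(D_t,\Delta)^\ell+A|e_t|^\ell+6A(2\delta)^\ell.$$

Together with (13), this gives for every admissible $Q$

$$\mathbb E_Q[\psi(x_t-D_t)+W(e_{t+1})]\le v+\mathbb E_Q[W(e_t)]+6A(2\delta)^\ell.$$

Summing over $t$, the loss per period is at most $6A(2\delta)^\ell$. The set $U$ has at most $1+|\Delta|(2N+3)$ points. This proves the bound for large $K$, and (4) covers the remaining $K\ge2$. With $N=\infty$ and $\delta=0$, the same argument gives an optimal policy with countably many order sizes. □

*Proof of the lower bound in Theorem 1(iii).* Fix a $K$-adaptable policy. Let $U_t$ be the set of values of $u_t$, and put $u_{T+1}:=0$. We will choose constants $N$, $S>1$ and $r_0\le1$ that do not depend on $K$, $T$ or the policy.

Consider a block of $N$ consecutive periods. Call $r>0$ a *free scale* for the block if

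$$|u-d|\le r/S\quad\text{or}\quad|u-d|\ge Sr$$

for all $d\in\Delta$, all $u\in U_{t+1}$ and all periods $t$ in the block. There are at most $NK|\Delta|$ such distances. The intervals $(r_i/S,\,Sr_i)$ with $r_i:=r_0S^{-2i}$ are disjoint. Hence there is a free scale with

$$r_0S^{-2NK|\Delta|}\le r\le r_0.\tag{14}$$

We claim that, after any history, nature can make the expected cost of the block at least $Nv+r^2$. Suppose the claim holds. Nature applies it to $\lfloor T/N\rfloor$ disjoint blocks and uses $P^*$ in the remaining periods. For $T\ge N$, (14) then gives

$$\varepsilon_T(K)\ge\frac{r_0^2}{2N}\,S^{-4NK|\Delta|},$$

as required. It remains to prove the claim.

*The case $n\ge3$.* By Lemma 3, choose $j\in J$ and $w_0$ with $0<g''(d_j)<w_0<w$. Put

$$W(e):=\tfrac12w_0\min\{e^2,16r^2\}.$$

This function takes values in $[0,8w_0r^2]$ and has Lipschitz constant $4w_0r$. Let $e$ be the current deviation and $e'$ the next one. For $P\in\mathfrak M$ define

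$$\Gamma:=L_P(x^*+e)-v+\mathbb E_P[W(e')]-W(e).$$

We show that nature can choose $P$, as a function of $e$, so that $\Gamma\ge c_0r^2$ for a constant $c_0>0$.

By (3), $e'=e-\zeta(D)+o$, where $o$ is the difference between the next order and the point of $\Delta$ nearest to $D$. Suppose that $S\ge12$, $|e|\le Sr/2$ and $|\zeta(D)|\le2r$. If $|o|\ge Sr$, then $|e'|\ge4r$ and $W(e')$ is maximal. Otherwise $|o|\le r/S$. In both cases

$$W(e')\ge W(e-\zeta(D))-4w_0r^2/S.\tag{15}$$

Let $C_1>0$ be such that $\mathbb E_{P_\theta}[g]\le C_1\theta^2$ for small $\theta$. With $M$ as in (11), put

$$\delta:=\min\{1/M,\ (w-w_0)/(2C_1)\}.$$

There are three ranges of $e$. The estimates below hold for all sufficiently small $r$.

(1) If $|e|\le2r$, take $P=P^{j,r}$. Then $|e-\zeta(D)|\le4r$, so $W(e-\zeta)-W(e)=w_0(\zeta^2/2-e\zeta)$. By (9), (15) and Lemma 2(b),

$$\Gamma\ge\tfrac12p_j\big(w_0-g''(d_j)\big)r^2-O(r^3)-4w_0r^2/S.$$

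(2) If $2r<|e|\le Sr/2$, take $P=P_\theta$ with $\theta:=\delta r\operatorname{sign}(e)$. By (11), $e\zeta(D)\ge0$ and $|\zeta(D)|\le r$. So $e-\zeta(D)$ lies between $0$ and $e$, and $W(e-\zeta)\ge W(e)-w_0e\zeta$. By (9), (15) and Lemma 2(a),

$$\begin{aligned}\Gamma&\ge e\big(\mathbb E_P[\chi]-w_0\mathbb E_P[\zeta]\big)-C_1\delta^2r^2-4w_0r^2/S\\&\ge\tfrac12(w-w_0)|e|\delta r-C_1\delta^2r^2-4w_0r^2/S\\&\ge\tfrac12(w-w_0)\delta r^2-4w_0r^2/S.\end{aligned}$$

(3) If $|e|>Sr/2$, take the same $P_\theta$. By (9) and the bounds on $W$,

$$\Gamma\ge\big(Sw\delta/4-C_1\delta^2-8w_0\big)r^2.$$

Choose $S$ large and then $r_0$ small. This gives $\Gamma\ge c_0r^2$ in all three ranges. Summing over the block, its expected cost is at least $Nv+(Nc_0-8w_0)r^2$. The claim follows for $N\ge(8w_0+1)/c_0$.

*The case $n=0$.* Put $\kappa:=\min\{b,h\}$. Choose $N$ with $\kappa(N-1)/2\ge4h+1$, and let $S:=3N+10$ and $r_0:=\min\{1,(\beta-\alpha)/3\}$.

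If $|e|<r$ in the first period of the block, nature chooses the demand $\alpha+3r$. The cost of that period is then at least $v-4hr$. In every other situation nature chooses the more costly end point, and the cost is at least $v+\kappa|e|$.

If $|e_t|>Sr/3$ in some period of the block, that period costs at least $v+\kappa Nr$. Otherwise, consider two consecutive periods of the block. By (3), the order between them differs from the relevant end point by at most $2Sr/3+3r<Sr$, and hence by at most $r/S$. It follows that $|e_t|\ge r-Nr/S\ge r/2$ in all periods of the block after the first. In either case the block costs at least

$$Nv+\kappa(N-1)r/2-4hr\ge Nv+r\ge Nv+r^2.\qquad\square$$

*Proof of Corollary 1.* The last statement follows from Theorem 1. For the first, inequality (13), which was proved for all $n\ge2$, gives $f(x^*+e)\le v+Ae^2$. By (4), $O(\epsilon^{-1/2})$ order sizes suffice.

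Conversely, apply (9) with $P=P_\theta$, where $\theta$ is a small fixed multiple of $e$. This gives $f(x^*+e)\ge v+ce^2$ for small $|e|$. Since $f$ is convex, for small $\epsilon$ the condition $f(x_2)\le v+\epsilon$ forces $|e_2|\le\sqrt{\epsilon/c}$ for every value of $D_1$. By (3), $K$ intervals of length $2\sqrt{\epsilon/c}$ must then cover $[\alpha,\beta]$. □

*Proof of Proposition 1.* Let $F$ be the distribution function of $\mathbb P$. The value $f(x)$ is the largest conditional mean of $\psi(x-D)$ over events of probability $1-\gamma$. The piece $h(x-d)$ is best assigned to a lower tail, and the piece $b(d-x)$ to an upper tail. Hence

$$(1-\gamma)f(x)=\max_{0\le a\le1-\gamma}\left\{h\int_0^a(x-F^{-1}(t))\,dt+b\int_{a+\gamma}^1(F^{-1}(t)-x)\,dt\right\}.$$

The expression in braces equals $(b+h)(a-a^*)x-G(a)$, where

$$a^*:=\frac{(1-\gamma)b}{b+h},\qquad G'(a)=hF^{-1}(a)+bF^{-1}(a+\gamma).$$

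The point $a^*$ is interior to $[0,1-\gamma]$, and the difference quotients of $G'$ lie between two positive constants. It follows that $x^*=G'(a^*)/(b+h)$ and, for some $c_1,C_1>0$,

$$c_1\min\{e^2,1\}\le f(x^*+e)-v\le C_1e^2.$$

Together with (4), this gives the upper bound.

For the lower bound, let nature use in period $t$ the distribution $\mathbb P$ conditioned on the two maximizing tails for $x_t$. The conditional expected cost is then $f(x_t)$. These distributions have uniformly bounded densities. By (3), there is $c_2>0$ such that $|e_{t+1}|\ge c_2/K$ with conditional probability at least $1/2$. Thus each period after the first has expected cost at least $v+c/K^2$ for some $c>0$. □

### 5.2. Moments and divided differences

We state here the classical facts used above. In (F1) and (F2), $\mathfrak M$ is the set of Section 3.1 and $\vec\mu$ is an interior point of $\mathfrak C_{n+1}$.

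**(F1)** Let $\varphi$ be bounded and upper semicontinuous on $[\alpha,\beta]$. Then $\max_{P\in\mathfrak M}\mathbb E_P[\varphi]$ is attained. Moreover, there is a polynomial of degree at most $n$ that majorizes $\varphi$ on $[\alpha,\beta]$ and whose expectation under every $P\in\mathfrak M$ equals this maximum (Isii 1962, Shapiro 2001).

**(F2)** Some $P\in\mathfrak M$ dominates a positive multiple of Lebesgue measure on $[\alpha,\beta]$. Indeed, subtracting a small multiple of the moments of Lebesgue measure from $\vec\mu$ leaves a point of $\mathfrak C_{n+1}$.

**(F3)** The divided difference $\varphi[t_1,\dots,t_i]$, with repeated nodes allowed, vanishes on polynomials of degree at most $i-2$. If the distinct nodes $d_j$ have multiplicities $\nu_j\le2$, the coefficient of $\varphi^{(\nu_j-1)}(d_j)$ in it is $\prod_{j'\ne j}(d_j-d_{j'})^{-\nu_{j'}}$. By the Hermite–Genocchi formula, the divided difference of $d\mapsto e^{\tau d}$ is the convolution on $[0,\infty)$ of $e^{t_1\tau},\dots,e^{t_i\tau}$, evaluated at $\tau$ (e.g., de Boor 2005). Such a convolution is log-concave, since convolution preserves log-concavity.

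## Endnotes

1. When the mean demand is prescribed, a constant unit ordering cost, with the final inventory or backlog settled at the same price, adds only a constant to the objective.

2. The proof of Theorem 1(i) shows that $x^*=\beta$ requires a feasible distribution with mass greater than $h/(b+h)$ at $\beta$. Cantelli's inequality excludes this if $\beta>\mu_1+\sigma\sqrt{b/h}$. The case $x^*=\alpha$ is symmetric.
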